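\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\allowdisplaybreaks
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\sgn}{\mathrm{sgn}}

\begin{document}
\title{Seeds versus queries on the sparse directed stochastic block model: the exact trade-off}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Seeds versus queries on the sparse dSBM}
\institute{}
\maketitle

\begin{abstract}
We determine how much of a sparse directed stochastic block model (dSBM) must be read to decide whether a given vertex lies in the community of about $n^\beta$ known seeds. Let $d$ be the mean total degree, $\theta$ the correlation between neighboring labels, and $\alpha=\log(d\theta^2)/\log d>0$. For every $0<\beta<1$ the number of queries needed is $n^{\gamma+o(1)}$, where
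$$\gamma=\min\Big\{1,\ \frac{1-(1-\alpha)\beta}{2\alpha},\ \frac{1-\beta}{\alpha}\Big\}.$$
Below this exponent no adaptive algorithm beats a coin toss. Above it one can match the best estimator that sees the whole graph. The lower bound rests on an identity that writes the posterior mean in terms of a reliability polynomial with signed edge weights. This gives an information percolation bound that remains valid when the graph is explored adaptively.

\keywords{seed set expansion \and directed stochastic block model \and local algorithms \and query complexity \and information percolation.}
\end{abstract}

\section{Introduction}

The stochastic block model is the standard test case for community detection on sparse networks. With two symmetric communities, a vertex has on average $d$ neighbors, and the labels of two neighbors have correlation $\theta$. The communities can be estimated better than by chance exactly when $d\theta^2>1$ \cite{mas,mns15,mns18}, and the smallest possible error is that of a reconstruction problem on a tree \cite{mns16,yp}. The algorithms behind these results read every edge.

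On a very large network this is rarely possible, and the task is often more modest. One has a list of members of a community, called seeds, and wants to know whether another vertex belongs with them. PageRank Nibble \cite{acl} is a local method suited to this task. Banerjee, Deka and Olvera-Cravioto \cite{bdo} asked whether known vertices can replace access to the entire network. They bounded the error of PageRank Nibble on the directed model (dSBM) when a fixed fraction of one community is known. Local belief propagation with revealed labels is analyzed in \cite{clr,kms,yp}. These works show that seeds make local inference possible. They do not determine how much exploration is necessary, or how that amount depends on the number of seeds.

The cost of exploration has mostly been studied without seeds. Graphs made of expanders joined by cuts of small conductance $\varepsilon$ can be tested and clustered with $n^{1/2+O(\varepsilon)}$ queries \cite{ckkmp,gklms}. A lower bound of $n^{1/2+\Omega(\varepsilon)}$ for a related noisy parity problem is proved in \cite{ckkmp}; see also \cite{wx} on noise and the birthday scale. Exact recovery under a budget of noisy queries is considered in \cite{bmot}. We know of no earlier work that determines the trade-off between seeds and queries.

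Here we find its exponent for every polynomial number of seeds and all parameters with $d\theta^2>1$. The algorithm searches from the target and from the seeds, and counts the edges between the two frontiers. It combines the sphere comparison of Abbe and Sandon \cite{as} with the two-sided search used for personalized PageRank in \cite{lbg}.

The main work is the lower bound. With many seeds, the explored subgraph can be told apart from an Erd\H{o}s--R\'enyi graph long before the target can be classified, so one cannot argue by comparing the two models. The information percolation bound of Abbe and Boix-Adser\`a \cite{ab} and Polyanskiy and Wu \cite{pw}, which extends \cite{ekps}, suggests the right answer. However, it requires the observed pairs to be fixed in advance. We prove a version that allows adaptivity. It starts from a signed form of the Edwards--Sokal expansion \cite{es} and uses Bonami's inequality \cite{bon}. Expansions in the noise variables of a planted model also appear, for low-degree estimators, in the work of Sohn and Wein \cite{sw}.

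\section{Main Results}

Fix $a,b>0$. Each vertex $v\in V_n=\{1,\dots,n\}$ receives an independent uniform label $\sigma_v\in\{-1,1\}$, and community 1 is $\{v:\sigma_v=1\}$. Given the labels, each directed edge $(u,v)$ is present independently, with probability $a/n$ if $\sigma_u=\sigma_v$ and $b/n$ otherwise. Put
$$d=a+b,\qquad \theta=\frac{a-b}{a+b},\qquad \alpha=\frac{\log(d\theta^2)}{\log d}.$$
We assume $d\theta^2>1$ throughout, so $0<\alpha<1$. Fix $0<\beta<1$ and put each vertex of community 1 in the seed set $\cS$ independently with probability $s=n^{\beta-1}$. This is the model of \cite{bdo}, with a vanishing $s$ and with independent choices in place of fixed set sizes.

An algorithm is given the parameters, the set $\cS$ and a uniformly chosen target $I\in V_n$. A \emph{query} names any vertex and returns its inbound and outbound neighbors. Queries may be randomized and may depend on all earlier answers, and computation is free. Let $\err_n(q)$ be the smallest probability of misclassifying $I$ with at most $n^q$ queries. Define
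\begin{equation}\label{gamma}
\gamma=\min\Big\{1,\ \frac{1-(1-\alpha)\beta}{2\alpha},\ \frac{1-\beta}{\alpha}\Big\}.
\end{equation}

\begin{theorem}\label{lower}
If $0<q<\gamma$, then $\err_n(q)\to1/2$ as $n\to\infty$. This remains true if each vertex of community 2 is also revealed with probability $s$.
\end{theorem}

\begin{remark}
In a ball of $Q$ vertices, the squared correlations with the center sum to about $Q^\alpha$. With $Q=n^q$ queries spread over the seeds, the corresponding sum is about $n^{\beta+\alpha(q-\beta)^+}$. A vertex on one side meets a vertex on the other with probability of order $1/n$. The signal-to-noise ratio should therefore be $n^{F(q)-1}$, where
\begin{equation}\label{F}
F(q)=\alpha q+\beta+\alpha(q-\beta)^+ .
\end{equation}
For $q<1$, the sign of $F(q)-1$ is the sign of $q-\gamma$.
\end{remark}

To state the matching upper bound, consider a Galton--Watson tree with Poisson$(d)$ offspring. The root has a uniform label, and each child's label is its parent's times an independent sign of mean $\theta$. Let $p^*$ be the limit, as $\ell\to\infty$, of the smallest error in guessing the root label from the tree and the labels at depth $\ell$. Since $d\theta^2>1$, we have $p^*<1/2$, and the sum of the labels at depth $i$, divided by $(d\theta)^i$, converges in $L^2$ to a limit $Z_\infty$ \cite{ekps,ks}.

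Given a positive root, $Z_\infty$ has mean 1. We can thus fix $t>0$ such that $|Z_\infty|$ has no atom at $t$ and, given a positive root, $Z_\infty>t$ is more likely than $Z_\infty<-t$. Then
\begin{equation}\label{channel}
\sgn(Z_\infty)\,1(|Z_\infty|>t)
\end{equation}
is the output of a nontrivial symmetric channel whose input is the root label.

Our algorithm ignores edge directions and has integer parameters $\ell,h_1,h_2$.
\begin{enumerate}
\item Run a breadth-first search from $I$ to depth $\ell$, producing a tree $T_\ell$.
\item For each vertex $v$ at depth $\ell$ in turn, search from $v$ for $h_1$ levels through unvisited vertices. Let $B_v$ be the last level.
\item Let $\cS_0$ be the set of unvisited seeds. Search from the set $\cS_0$ for $h_2$ levels through unvisited vertices. Let $B_\cS$ be the last level.
\item Query each $B_v$ to find the number $e(B_v,B_\cS)$ of edges to $B_\cS$, and set
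$$Y_v=\frac{n\,e(B_v,B_\cS)-d\,|B_v|\,|B_\cS|}{|\cS_0|\,(d\theta)^{h_1+h_2+1}}.$$
\item Treat $\sgn(Y_v)1(|Y_v|>t)$ as an observation of $\sigma_v$ through the channel \eqref{channel}. Output the more likely label of $I$, computed by belief propagation on $T_\ell$.
\end{enumerate}

\begin{theorem}\label{upper}
If $q>\gamma$, then $\err_n(q)\to p^*$. In particular, this is the limiting error of the best estimator that sees the whole graph. If $\gamma<q'<q<1$ and
$$h_1=\lfloor q'\log_d n\rfloor,\qquad h_2=\lfloor (q'-\beta)^+\log_d n\rfloor,$$
then the algorithm above makes at most $n^q$ queries with probability tending to one, and its error tends to $p^*$ as $n\to\infty$ and then $\ell\to\infty$.
\end{theorem}

Together the two theorems give three regimes.

\begin{corollary}
Let $\beta_1=(1-2\alpha)/(1-\alpha)$ and $\beta_2=1/(1+\alpha)$. The limiting error drops from $1/2$ to $p^*$ at the exponent
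$$\gamma=\begin{cases}1,&\beta\le\beta_1,\\ (1-(1-\alpha)\beta)/(2\alpha),&\beta_1\le\beta\le\beta_2,\\ (1-\beta)/\alpha,&\beta\ge\beta_2.\end{cases}$$
In particular, $n^{1-\Omega(1)}$ queries can beat chance if and only if $\beta>\beta_1$.
\end{corollary}
\begin{proof}
The second term in \eqref{gamma} is below 1 exactly when $\beta>\beta_1$, and below the third exactly when $\beta<\beta_2$. Also $\beta_1<\beta_2$. \qed
\end{proof}

\begin{remark}
In the last regime it is optimal to search only around the target, at cost $s^{-1/\alpha}n^{o(1)}$. In the middle regime the algorithm also searches from the seeds. For example, $a=6$ and $b=2$ give $\alpha=1/3$. The exponent is then $1$ up to $\beta=1/2$, equals $3/2-\beta$ up to $\beta=3/4$, and equals $3(1-\beta)$ afterwards.
\end{remark}

\section{Proofs}

We write $\sigma_e=\sigma_u\sigma_v$ for a pair $e=uv$, and $\sigma(X)=\sum_{v\in X}\sigma_v$. We abbreviate ``with probability tending to one'' to whp. The symbol $\lesssim$ denotes an inequality up to a fixed power of $\log n$.

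A pair $e$ carries two opposite edges with probability $O(n^{-2})$. It carries exactly one, with a uniform direction, with probability $\frac dn(1+\theta\sigma_e)+O(n^{-2})$. An algorithm with $o(n)$ queries exposes $o(n^2)$ pairs. Coupling pair by pair, we may therefore assume for such algorithms that the graph is undirected, with edge probabilities $\frac dn(1+\theta\sigma_e)$.

\subsection{Reduction to a forest with random links}

The \emph{forest model} starts with a set $\cS$ of $m\ge1$ roots whose labels are fixed and known. A player then creates $N$ further vertices, one at a time, with hidden labels. The first is a root $I$. For each later vertex, the player chooses either to make it a root or to give it an existing vertex as parent. A new root gets a uniform label. A child gets its parent's label times an independent sign of mean $\theta$.

After a vertex is created, its pairs with all earlier vertices other than its parent are \emph{examined} one by one. An examined pair $e$ is a \emph{link} with probability $2d/n$, independently of everything else. The player sees each link together with a fresh sign $y_e$ of mean $\theta\sigma_e$.

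Let $\bar N=N+m$. Let $\cF$ be the player's final information, including private randomness. Let $D_i(x)$ be the set of descendants of $x$ exactly $i$ generations below it, and let $D_i(\cS)=\bigcup_{x\in\cS}D_i(x)$.

\begin{lemma}\label{sim}
Let $0<q<1$, $\bar d>d$ and $N=\lceil n^q\log n\rceil$. Suppose that the labels on a set $\cS\not\ni I$ are fixed and known, and the others are independent and uniform. Any algorithm with $n^q$ queries can be simulated in the forest model, changing its error by $o(1)$, in such a way that whp
\begin{equation}\label{growth}
|D_i(x)|\le\bar d^{\,i}\log^2n\qquad\text{for all }x\text{ and }i.
\end{equation}
\end{lemma}
\begin{proof}
We may assume that the algorithm is deterministic and queries distinct vertices $u_1,\dots,u_Q$. Call a graph vertex \emph{known} once it is in $\cS\cup\{I\}$, has been queried, or has appeared in an answer. Each known vertex will be represented by a forest vertex.

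Call two forest vertices \emph{adjacent} if they are parent and child, or if they are linked with sign $+1$. For an examined pair $e$ this has probability $\frac dn(1+\theta\sigma_e)$. The player samples adjacencies within $\cS$ directly. Give each graph vertex $z$ an independent index $J_z$ that equals each $j\le Q$ with probability $d/n$ and is infinite otherwise. Round $j$ goes as follows.
\begin{enumerate}
\item If $u_j$ is unknown, create roots until one is adjacent to none of $u_1,\dots,u_{j-1}$, and let it represent $u_j$.
\item For each unknown $z$ with $J_z=j$, create a child of $u_j$. Accept it as the representative of $z$ if it is adjacent to none of $u_1,\dots,u_{j-1}$.
\item Answer with all represented vertices adjacent to $u_j$.
\end{enumerate}

To check the law, put
$$\phi_j(\tau)=\frac12\prod_{i\le j}\Big(1-\frac dn(1+\theta\tau\sigma_{u_i})\Big),\qquad \bar\phi_j=\phi_j(1)+\phi_j(-1).$$
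In the graph, the probability of given answers and given labels for the known vertices is a product. The target contributes $1/2$, and each pair exposed when both ends are known contributes its Bernoulli factor. A vertex $z\notin\cS\cup\{I\}$ contributes
$$\phi_{j-1}(\sigma_z)\,\frac dn(1+\theta\sigma_z\sigma_{u_j}),\qquad \phi_{j-1}(\sigma_z),\qquad\text{or}\qquad\bar\phi_Q,$$
according as it becomes known in answer $j$, becomes known as query $j$, or stays unknown.

In the simulation, the first expression is exactly the probability that $z$ is accepted in round $j$ with label $\sigma_z$. Its sum over $\sigma_z$ is $\bar\phi_{j-1}-\bar\phi_j$, so $z$ goes unaccepted for $j$ rounds with probability $\bar\phi_j$. This gives the third factor. It also gives the second, since step 1 produces the law $\phi_{j-1}/\bar\phi_{j-1}$. Different vertices $z$ and the remaining pairs use disjoint randomness, so the two laws agree.

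Each trial in step 1 succeeds with probability at least $1/2$, so the expected number of vertices created is $O(Q)$. We abort if it exceeds $N$ and pad with roots otherwise.

Finally, fix $d<d'<\bar d$. Given the past, the number of children created in a round is dominated by a Binomial$(n,d'/n)$ variable. The descendants of $x$ are thus dominated by a Galton--Watson process $(G_i)$ with this offspring law. There is $t_0>0$ with $\bbE e^{uG_1}\le e^{\bar du}$ for $0\le u\le t_0$. By induction $\bbE\exp(t_0G_i/\bar d^{\,i})\le e^{t_0}$, and a union bound gives \eqref{growth}. \qed
\end{proof}

\subsection{Information percolation under adaptivity}

Consider sets of pairs of the $\bar N$ vertices, leaving out pairs inside $\cS$. A \emph{seed path from $x$} is a self-avoiding path from $x$ that ends at its first visit to $\cS$. Let $\chi(\omega)=1$ if the set $\omega$ contains a seed path from $I$, and $\chi(\omega)=0$ otherwise. The reliability polynomial is
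$$R(p)=\sum_\omega\chi(\omega)\prod_{e\in\omega}p_e\prod_{e\notin\omega}(1-p_e)=\sum_Hv_H\prod_{e\in H}p_e,$$
where $v_H=\sum_{\omega\subseteq H}(-1)^{|H\setminus\omega|}\chi(\omega)$. We evaluate it at the signed weights
$$p_e=\theta\sigma_e\ \text{ on forest edges},\qquad p_e=\frac{\theta y_e\sigma_e}{1+\theta y_e\sigma_e}\ \text{ on links},\qquad p_e=0\ \text{ elsewhere}.$$

\begin{lemma}\label{identity}
For every strategy, $\bbE[\sigma_I\mid\cF]=\bbE[\sigma_IR(p)\mid\cF]$.
\end{lemma}
\begin{proof}
Set $y_e=1$ on forest edges, and $y_e=0$ on pairs that are neither forest edges nor links. The player's choices depend only on past observations, so the posterior of the hidden labels is proportional to $W(\sigma)=\prod_e(1+\theta y_e\sigma_e)$. For every pair, $(1+\theta y_e\sigma_e)(1-p_e)$ equals $1-\theta^2$ or $1$, and does not depend on $\sigma$.

Take $\omega$ with $\chi(\omega)=0$. The component of $I$ in $\omega$ contains no seed, and no pair leaving it belongs to $\omega$. Flipping all labels in this component therefore preserves $W(\sigma)\prod_{e\in\omega}p_e\prod_{e\notin\omega}(1-p_e)$ and reverses $\sigma_I$. Summing over $\sigma$ and over all such $\omega$ gives $\bbE[\sigma_I(1-R(p))\mid\cF]=0$. \qed
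\end{proof}

\begin{remark}
If the graph is fixed in advance, one can take $p_e=\theta y_e\sigma_e$ on all its edges. Then $p_e$ and $1-p_e$ are orthogonal, with second moments $\theta^2$ and $1-\theta^2$. Hence $\bbE R(p)^2$ is the probability that $I$ is joined to $\cS$ in $\theta^2$-percolation, which recovers the bound of \cite{ab,pw} for this channel. Our weight on links is chosen instead to have mean zero given all the labels.
\end{remark}

A \emph{backbone} is a nonempty union of seed paths from $I$. If a nonempty $H$ is not a backbone, then one of its edges never affects $\chi$ on subsets of $H$, so $v_H=0$. Also $v_\emptyset=0$. In particular, $v_H=0$ if some vertex outside $\cS\cup\{I\}$ has degree one in $H$.

Let $\mathcal H$ be the set of backbones made of forest edges and links, and let $k(H)$ be the number of links in $H$. Since $I$ and the seeds are roots, $k(H)\ge1$. A \emph{fork} of $H$ is a non-root vertex with at least two edges of $H$ other than the edge to its parent.

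\begin{lemma}\label{coef}
If $H\in\mathcal H$ has $k$ links, then $|v_H|\le8^k$ and $H$ has at most $4k$ forks.
\end{lemma}
\begin{proof}
Merge $\cS\cup\{I\}$ into one vertex. The forest edges stay acyclic, so $H$ now has cycle rank at most $k$. Every other vertex has degree at least two. Suppress those of degree two, leaving $n_3$ other vertices and $n_c$ chains. Then $n_c-n_3\le k$ and $3n_3\le2n_c$, so $n_3\le2k$ and $n_c\le3k$.

On subsets of $H$, the value of $\chi$ depends only on which chains are complete. Thus $v_H$ is the top coefficient of a Boolean function of $n_c$ variables, and $|v_H|\le2^{n_c}$. A fork either has degree at least three or is the top of one of the at most $k+1$ forest components of $H$. \qed
\end{proof}

\begin{proposition}\label{perc}
Let $\theta^2<w_0<1$. There is a constant $C$ such that, for every strategy with $\bar N\le n$,
$$\bbE\bigg[\frac{\bbE[\sigma_I\mid\cF]^2}{\Phi}\bigg]\le3,\qquad\text{where}\quad\Phi=\sum_{H\in\mathcal H}w_0^{|H|}(C\log n)^{k(H)}$$
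and $0/0=0$.
\end{proposition}
\begin{proof}
Set $\xi=\theta^2/w_0<1$ and $K=\lceil2\log n/\log(1/\xi)\rceil$. Set $c_0=|\theta|/(1-|\theta|)$ and $\Lambda=2Kc_0^2/\xi$. Let each step handle one pair, either as a forest edge or by examining it. The forest edge of a new vertex is handled before its other pairs.

For a set $B$ of pairs not handled by step $j$, put
$$R_j(B)=\sum_Hv_{H\cup B}\prod_{e\in H}p_e,$$
where $H$ ranges over sets of pairs handled by step $j$. Then $R_0(B)=v_B$, the final value of $R_j(\emptyset)$ is $R(p)$, and if step $j$ handles $e$, then
$$R_j(B)=R_{j-1}(B)+p_eR_{j-1}(B+e).$$
Define comparison weights by $\Phi_0(B)=v_B^2$ and the following rules.
\begin{enumerate}
\item If $e$ is examined and is not a link, $\Phi_j(B)=\Phi_{j-1}(B)$.
\item If $e$ is a link, $\Phi_j(B)=\Phi_{j-1}(B)+\Lambda\Phi_{j-1}(B+e)$.
\item If $e$ joins a new vertex $z$ to its parent, $\Phi_j(B)$ equals
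$$\Phi_{j-1}(B),\qquad w_0\Phi_{j-1}(B+e),\qquad\text{or}\qquad2\Phi_{j-1}(B)+2w_0\Phi_{j-1}(B+e),$$
according as $B$ has zero, one, or at least two pairs at $z$.
\end{enumerate}
Put $r_j(B)=R_j(B)^2/\Phi_j(B)$. The cases below show by induction that the numerator vanishes when the denominator does. Let $\bbE_{j-1}$ denote expectation given the history before step $j$, \emph{including the labels} of all existing vertices. We claim that
\begin{equation}\label{step}
\bbE_{j-1}\big[r_j(B)^K\big]\le r_{j-1}(B)^K+\xi^Kr_{j-1}(B+e)^K.
\end{equation}

Under rule 1 nothing changes. Under rule 2, given that $e$ is a link, $p_e$ has mean zero and $|p_e|\le c_0$. It is thus dominated in convex order by a uniform choice of $\pm c_0$. The two-point inequality of \cite{bon} then gives $\bbE(x+p_ex')^{2K}\le(x^2+2Kc_0^2x'^2)^K$ for real $x,x'$. A ratio of two sums is at most the larger of the termwise ratios, and \eqref{step} follows.

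Under rule 3, no pair at $z$ has been handled before, and $v_H$ vanishes when $z$ has degree one in $H$. If $B$ has no pair at $z$, then $R_{j-1}(B+e)=0$ and $r_j(B)=r_{j-1}(B)$. If it has one, then $R_{j-1}(B)=0$ and $r_j(B)=\xi r_{j-1}(B+e)$. Otherwise we use $R_j(B)^2\le2R_{j-1}(B)^2+2\theta^2R_{j-1}(B+e)^2$. This proves \eqref{step}.

Multiplying \eqref{step} by $\xi^{K|B|}$ and summing over $B$ shows that
$$\Psi_j=\sum_B\xi^{K|B|}r_j(B)^K$$
is a supermartingale. Since $\xi^K\le n^{-2}$, we have $\Psi_0\le(1+n^{-2})^{n^2}\le3$. At the last step $T$ this gives $\bbE[r_T(\emptyset)^K]\le3$, and hence $\bbE[R(p)^2/\Phi_T(\emptyset)]\le3$.

Unrolling the rules, $\Phi_T(\emptyset)$ is the sum over $H\in\mathcal H$ of $v_H^2w_0^{|H|-k(H)}\Lambda^{k(H)}$, times a factor 2 for each fork. By Lemma~\ref{coef} this is at most $\Phi$ for a suitable $C$. Since $\Phi$ is $\cF$-measurable, Lemma~\ref{identity} and Jensen's inequality finish the proof. \qed
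\end{proof}

\subsection{Bounding the sum over backbones}

Fix $\theta^2<w_0<w<1$, and fix $\bar d>1$ and $\bar\alpha\in(0,1)$ with $w=\bar d^{\,\bar\alpha-1}$. Put $\delta=\bar N/n$ and $\Sigma=m^{1-\bar\alpha}\bar N^{\bar\alpha}$. In the next three lemmas we assume that \eqref{growth} holds whp and that, for some fixed $\epsilon>0$,
\begin{equation}\label{hyp}
\delta\le n^{-\epsilon},\qquad N^{\bar\alpha}\Sigma\le n^{1-\epsilon}.
\end{equation}

Let $A_e$ indicate that $e$ is a link. We use two facts about numbers $g_e\ge0$ that are determined just before $e$ is examined.
\begin{itemize}
\item[(A)] If $\sum_eg_e\le x_n$ whp, with $x_n$ deterministic, then $\sum_eg_eA_e\le x_n(\log n)/n$ whp. To see this, stop before the first sum exceeds $x_n$ and apply Markov's inequality.
\item[(B)] If all $g_e\le1$, then $\sum_eg_eA_e\le\frac{4d}n\sum_eg_e+3\log n$ with probability at least $1-n^{-3}$. Indeed, $\exp(\sum g_eA_e-\frac{4d}n\sum g_e)$ is a supermartingale.
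\end{itemize}

We first show that links are spread out, so that a polylogarithmic factor per link is harmless.

\begin{lemma}\label{sparse}
There is a constant $k_0$ such that whp every connected subgraph $H$ of the forest with its links has $k(H)\le k_0(1+2|H|/\sqrt{\log n})$.
\end{lemma}
\begin{proof}
Let $r=\lceil\sqrt{\log n}\rceil$. Call a set of links \emph{tight} if, together with some forest edges, it forms a connected graph with at most $r$ edges. This is decided as soon as its last link appears. Let $X_j$ count the tight sets of size $j\ge1$, and put $X_0=\bar N$.

Let $\nu_i(u)$ count the tight sets of size $i$ with an endpoint within forest distance $r$ of $u$, and put $\nu_0=1$. By \eqref{growth}, forest balls of radius $r$ have $n^{o(1)}$ vertices, so $\sum_u\nu_i(u)\le n^{o(1)}X_i$ for fixed $i$.

Deleting the last link $uv$ from the connected graph of a tight set leaves at most two components, containing $u$ and $v$. So a link at $uv$ would create at most $\sum_{i+i'=j-1}\nu_i(u)\nu_{i'}(v)$ tight sets of size $j$. By (A) and induction, $X_j\le n^{o(1)}\bar N\delta^j$ whp for each fixed $j$. Thus $X_{k_0}=0$ whp for an integer $k_0>1/\epsilon$.

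It follows that a connected graph with at most $r$ edges has fewer than $k_0$ links. Now cut a walk that traverses every edge of $H$ twice into pieces of length at most $r$. \qed
\end{proof}

Give each forest edge the weight $w$ and each link the weight $\lambda=(\log n)^{-C_0}$. The weight of a path is the product over its edges. For $x\notin\cS$, let $\psi(x)$ be the total weight of the seed paths from $x$ that contain a link.

Let $A$ be the adjacency matrix of the links. Let $U(u,x)=w^i$ if $u\in D_i(x)$, and $U(u,x)=0$ if there is no such $i$. Put $M=U^\top AU$. A forest path goes up and then down, so its weight is at most the corresponding entry of $UU^\top$. The self-avoiding paths from $x$ to $x'$ with exactly $j$ links therefore have total weight at most
\begin{equation}\label{matrix}
\lambda^j\,(UM^jU^\top)(x,x').
\end{equation}

\begin{lemma}\label{paths}
If $C_0$ is large enough, then whp
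$$\lambda\|M\|_{2\to2}=o(1),\qquad\max_x\psi(x)=o(1),\qquad\psi(I)\lesssim n^{-\epsilon}.$$
\end{lemma}
\begin{proof}
\textbf{Step 1: the norm of $M$.} For $1-\bar\alpha\le c\le1$ and $1\le x\le x'\le n$,
\begin{equation}\label{sum}
\sum_{i\ge0}w^i\min\{x\bar d^{\,i}\log^2n,\ x'\}^c\lesssim x^{1-\bar\alpha}(x')^{c-1+\bar\alpha}.
\end{equation}
Indeed, each term obeys this bound, and the terms with $w^i<1/n$ sum to $O(1)$.

From now on let $c=\max\{1/2,1-\bar\alpha\}$, $\rho=1/c$ and $\rho'=1/(1-c)$. Then
\begin{equation}\label{two}
\delta^cN^{c-1+\bar\alpha}\le1,\qquad\delta^c\bar N^{c-1}N^{\bar\alpha}\le1.
\end{equation}
For $c=1-\bar\alpha$ this is immediate. For $c=1/2$ it follows from \eqref{hyp}, because $N^{2\bar\alpha}\le\bar NN^{2\bar\alpha-1}\le2N^{\bar\alpha}\Sigma\le n$.

Membership in $D_i(x)$ or $D_i(\cS)$ is decided when a vertex is created. Apply (B) with $g_e=|e\cap D|/2$ to each such set $D$. Whp each of them contains at most $4d\delta|D|+6\log n$ link ends. For $D_i(x)$ and $D_i(\cS)$ this is at most, respectively,
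\begin{align*}
b_i&=4d\delta\min\{\bar d^{\,i}\log^2n,\,N\}+6\log n,\\
b_i'&=4d\delta\min\{m\bar d^{\,i}\log^2n,\,\bar N\}+6\log n.
\end{align*}
By \eqref{sum} and \eqref{two},
\begin{equation}\label{bs}
\sum_iw^ib_i^c\lesssim1,\qquad\sum_iw^i(b_i')^c\lesssim1+\delta^c\bar N^{c-1}\Sigma\lesssim\Sigma N^{-\bar\alpha}.
\end{equation}

Write $M=\sum_{i,j}w^{i+j}M_{ij}$, where $M_{ij}(x,x')$ is the sum of $A$ over $D_i(x)\times D_j(x')$. The row sums of $M_{ij}$ are at most $b_i$ and its column sums are at most $b_j$. By the Schur test its norms on $\ell^2$ and on $\ell^\rho$ are at most $(b_ib_j)^c$. Hence both norms of $M$ are $\lesssim1$. Choose $C_0\ge2$ so that both norms of $\lambda M$ are at most $1/\log n$.

\textbf{Step 2: sums of paths.} The vector $M_{ij}1_\cS$ has entries at most $b_i$ and sum at most $b_j'$. So \eqref{bs} gives $\|M1_\cS\|_\rho\lesssim\Sigma N^{-\bar\alpha}$. Likewise, the vector $(|D_i(x)\setminus\cS|)_x$ has sum at most $N$ and entries at most $\min\{\bar d^{\,i}\log^2n,N\}$. So \eqref{sum} gives $\|U^\top1_{\cS^c}\|_{\rho'}\lesssim N^{\bar\alpha}$. Also, every row of $U$ has sum at most $1/(1-w)$, and $U^\top1_\cS=1_\cS$.

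Let $\Gamma(x,u)$ be the total weight of the self-avoiding paths from $x$ to $u$ that avoid $\cS$. Let $\Gamma(v,\cS)$ be the total weight of the seed paths from $v$, which is 1 for $v\in\cS$. Summing \eqref{matrix} over $j$ and using H\"older's inequality, we get a constant $C_1$ with
\begin{equation}\label{masses}
\Gamma(x,u)\le C_1,\qquad\sum_u\Gamma(x,u)\lesssim N^{\bar\alpha},\qquad\sum_v\Gamma(v,\cS)\lesssim\Sigma.
\end{equation}
In the last sum, the paths without links contribute $\sum_iw^i|D_i(\cS)|\lesssim\Sigma$, by \eqref{sum} with exponent 1. The others contribute at most $2\lambda\|M1_\cS\|_\rho\|U^\top1_{\cS^c}\|_{\rho'}$. Path sums only grow with time, so \eqref{masses} holds at every step.

\textbf{Step 3: the growth of $\psi$.} When $x$ is created, $\psi(x)$ is zero or is $w$ times the value at its parent. Afterwards it grows only when a link $e=uv$ appears, and then by at most $\lambda g_e(x)$, where
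$$g_e(x)=\Gamma(x,u)\Gamma(v,\cS)+\Gamma(x,v)\Gamma(u,\cS)$$
is evaluated just before $e$ is examined. We set $g_e(x)=0$ before $x$ exists. By \eqref{masses} and \eqref{hyp}, $\sum_eg_e(x)\lesssim n^{1-\epsilon}$. Since $I$ is a root, (A) gives $\psi(I)\lesssim n^{-\epsilon}$.

Next apply (B) to $\min\{g_e(x)/(4C_1),1\}$. Whp, for every $x$,
$$\sum_e\min\{g_e(x),4C_1\}A_e\le16C_1\log n.$$
Put $\psi^*=16C_1\lambda\log n/(1-w)$, which is $o(1)$. Suppose that $\max\psi\le\psi^*$ before some step. Then $\Gamma(v,\cS)\le2$ for all $v$, so $g_e(x)\le4C_1$ up to and including that step. After it, $\psi(x)\le w\psi^*+16C_1\lambda\log n=\psi^*$. By induction $\max\psi\le\psi^*$ throughout. \qed
\end{proof}

The next lemma reduces the sum over backbones to the sum over single paths.

\begin{lemma}\label{back}
Whp $\Phi\lesssim\psi(I)$.
\end{lemma}
\begin{proof}
Fix a graph satisfying Lemmas~\ref{sparse} and~\ref{paths}. Open each forest edge with probability $w$ and each link with probability $\lambda$, independently. Let $P(H)$ be the probability that the union of the open seed paths from $I$ is $H$. These events are disjoint, so $\sum_{H\in\mathcal H}P(H)\le\psi(I)$. We will show that, uniformly in $H\in\mathcal H$ and with $k=k(H)$,
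\begin{equation}\label{PH}
P(H)\ge w^{|H|}\lambda^k(1-w)^{8k}e^{-o(1)|H|}.
\end{equation}
Given this, the term of $H$ in $\Phi$ is at most $P(H)(w_0/w)^{|H|}e^{o(1)|H|}(\log n)^{C'k}$ for a constant $C'$. By Lemma~\ref{sparse}, $(\log n)^{C'k}\le(\log n)^{C'k_0}e^{o(1)|H|}$. Since $w_0<w$, the lemma follows.

An \emph{ear} is a self-avoiding path with at least one edge, and no edge in $H$, that goes from $V(H)\setminus\cS$ to $V(H)\cup\cS$ and has no interior vertex in $V(H)\cup\cS$. Any seed path from $I$ that is not contained in $H$ contains an ear. So it is enough for $H$ to be open and for no ear to be open.

Let $X$ consist of $V(H)$ and the seeds whose trees meet $V(H)$. Let $E_0$ be the set of forest edges outside $H$ that touch $X$ and lie on a forest path between two vertices of $X$. The forest edges of $H$ split $X$ into at most $2k+2$ connected pieces. Contract each piece and take the union of the forest paths between pieces. This is a forest in which every other vertex has degree at least two. The degrees of the pieces therefore sum to at most $4k+4$, and $|E_0|\le8k$.

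Consider the ears that avoid $E_0$. Each contains a link, since otherwise its first edge would be in $E_0$. Those ending in $\cS$ have total weight at most $|V(H)|\max\psi=o(1)|H|$.

For an ear with both ends in $V(H)\setminus\cS$, let $u$ be the vertex at which its first link begins. Then $u$ determines the starting vertex. This is clear if $u\in X$. Otherwise, two different starting vertices would be joined by a forest path inside the union of the two initial segments, which would put their first edges in $E_0$. The same holds at the other end of the ear.

Put $f(x)=\max\{w^i:D_i(x)\cap V(H)\ne\emptyset\}$, with $\max\emptyset=0$. Then $\|f\|_2^2\le|V(H)|/(1-w^2)$, and the initial segment has weight at most $(Uf)(u)$. So these ears have total weight at most
$$\sum_{j\ge1}\lambda^jf^\top M^jf=o(1)|H|.$$

Now require that $H$ is open, that $E_0$ is closed, and that no ear avoiding $E_0$ is open. These three events depend on disjoint sets of edges. The third is an intersection of decreasing events, each failing with probability at most $\lambda\le1/2$. By Harris's inequality \cite{har}, its probability is at least the product of theirs, which is at least $e^{-o(1)|H|}$. This proves \eqref{PH}. \qed
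\end{proof}

\begin{proof}[of Theorem~\ref{lower}]
Reveal each vertex of community 2 with probability $s$ as well, and let $\cS$ now be the set of all revealed vertices. It is independent of the labels, and whp $I\notin\cS$ and $1\le m=|\cS|\le2n^\beta$. Condition on $I$, on $\cS$ and on its labels. The other labels are independent and uniform.

Since $q<\gamma$, we have $q<1$ and $F(q)<1$. Take $\bar d>d$ and $w>\theta^2$ so close to $d$ and $\theta^2$ that \eqref{F} stays below 1 when $\alpha$ is replaced by $\bar\alpha=1+\log w/\log\bar d$. Pass to the forest model by Lemma~\ref{sim}. Then \eqref{hyp} holds for some $\epsilon>0$, and Lemmas~\ref{paths} and~\ref{back} give $\Phi\le n^{-\epsilon/2}$ whp. By Proposition~\ref{perc},
$$\bbE\big[\bbE[\sigma_I\mid\cF]^2\big]\le3n^{-\epsilon/2}+\bbP(\Phi>n^{-\epsilon/2})\to0.$$
Every guess based on $\cF$ has error at least $\frac12\big(1-\bbE\,|\bbE[\sigma_I\mid\cF]|\big)$, which tends to $1/2$. \qed
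\end{proof}

\subsection{Analysis of the algorithm}

\begin{lemma}\label{bfs}
Fix $\epsilon>0$ and condition on the labels. Let $L_0\neq\emptyset$ and $W_0$ be disjoint vertex sets, with no pair inside $L_0\cup W_0$ exposed. Let $L_{i+1}$ be the set of neighbors of $L_i$ in $W_i$, let $W_{i+1}=W_i\setminus L_{i+1}$, and put $Z_i=\sigma(L_i)/(|L_0|(d\theta)^i)$. Suppose that
$$|L_0|d^h,\qquad n-|W_0|\qquad\text{and}\qquad|\sigma(W_0)|/|\theta|^h$$
are all at most $n^{1-\epsilon}$. Then whp $|L_i|\le|L_0|d^i\log^2n$ and $|Z_i|\le\log n$ for all $i\le h$. Moreover, there is a constant $C$ such that, for $i\le h$ and fixed $x>0$,
$$\bbP(|Z_h-Z_i|>x)\le\frac{C}{x^2|L_0|(d\theta^2)^i}+o(1).$$
\end{lemma}
\begin{proof}
Let $\tau$ be the first $i$ at which one of the two bounds fails. For $i<\min\{\tau,h\}$ we have $n-|W_i|\le n^{1-\epsilon/2}$ and $|\sigma(W_i)|\le n^{1-\epsilon/2}|\theta|^h$.

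Each $z\in W_i$ independently stays out of $L_{i+1}$ with probability
$$\exp\big(-\kappa|L_i|-\kappa'\sigma_z\sigma(L_i)\big),$$
where $\kappa$ and $\kappa'$ equal $d/n$ and $d\theta/n$ up to factors $1+O(1/n)$. So $z$ joins $L_{i+1}$ with probability $\pi+\pi'\sigma_z$, where $\pi$ and $\pi'$ equal $d|L_i|/n$ and $d\theta\sigma(L_i)/n$ up to factors $1+O(n^{-\epsilon/2})$. Given the past,
\begin{align*}
\bbE|L_{i+1}|&=|W_i|\pi+\sigma(W_i)\pi'=(1+O(n^{-\epsilon/2}))\,d|L_i|,\\
\bbE Z_{i+1}&=\frac{|W_i|\pi'+\sigma(W_i)\pi}{|L_0|(d\theta)^{i+1}}=Z_i+O(n^{-\epsilon/3}),
\end{align*}
and the variance of $\sigma(L_{i+1})$ is at most $\bbE|L_{i+1}|$.

Since $h=O(\log n)$, we get $\bbE[|L_i|1(\tau\ge i)]\le2|L_0|d^i$. Also, $Z_{i\wedge\tau}$ is within $o(1)$ of a martingale whose $i$th increment has variance at most $2/(|L_0|(d\theta^2)^i)$. These variances are summable. The inequalities of Markov and Doob give $\bbP(\tau\le h)\to0$, and Chebyshev's inequality gives the last claim. \qed
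\end{proof}

\begin{proof}[of Theorem~\ref{upper}]
\textbf{The algorithm.} Let $\gamma<q'<q<1$ and fix $\ell$. The number of vertices in $T_\ell$ is bounded in probability. Apply Lemma~\ref{bfs} to the searches in steps 2 and 3 in turn, with $W_0$ the unvisited vertices outside the starting set.

Its hypotheses hold whp for $\epsilon<(1-\max\{q',\beta\})/2$. Indeed, $|\sigma(V_n)|\le\sqrt n\log n$ whp, and $|\theta|^{h_2}\ge|\theta|^{h_1}\ge n^{-q'/2}$. Each search in step 2 removes $O(d^{h_1}\log^2n)$ vertices, with label sum $O((d|\theta|)^{h_1}\log n)$. Steps 1 and 2 do not use the seeds, so $|\cS_0|=(\frac12+o(1))n^\beta$ whp. Finally, $|\cS_0|/|\theta|^{h_2}\le|\cS_0|d^{h_2}\le n^{\max\{q',\beta\}}$. Step 3 makes no query when $h_2=0$, so the total number of queries is $\lesssim n^{q'}$ whp.

Let $Z^v$ and $Z^\cS$ be the final values of $Z$ in these searches. All seeds are positive and $|\cS_0|\to\infty$, so Lemma~\ref{bfs} with $i=0$ gives $Z^\cS\to1$ in probability. Any fixed number of levels of each search from $v$ converges in law, given the past, to the labeled Poisson tree. By Lemma~\ref{bfs} with $i$ large, $(T_\ell,\sigma_I,(Z^v)_v)$ converges in law to the first $\ell$ levels of that tree, its root label, and the limits $Z_\infty$ of the subtrees at depth $\ell$.

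The searches expose no pair between $B_v$ and $B_\cS$. Given the labels and the searches, $e(B_v,B_\cS)$ has mean $\frac dn(|B_v||B_\cS|+\theta\sigma(B_v)\sigma(B_\cS))$ and variance at most $\frac{2d}n|B_v||B_\cS|$. So $Y_v$ has conditional mean $Z^vZ^\cS$, and whp its conditional variance is
$$\lesssim\frac{n}{|\cS_0|(d\theta^2)^{h_1+h_2}}=O(n^{1-F(q')}).$$
Since $F(q')>1$, we get $Y_v-Z^v\to0$ in probability.

The error of the algorithm therefore converges to the optimal error on the depth-$\ell$ tree whose leaves are observed through \eqref{channel}. By \cite[Theorem 1]{yp}, the law of the root's log-likelihood ratio has the same limit as $\ell\to\infty$ for every nontrivial symmetric leaf channel, including the noiseless one. So this error tends to $p^*$. Hence $\limsup\err_n(q)\le p^*$ whenever $q>\gamma$ and $\gamma<1$.

\textbf{The case $\gamma=1$.} Here we may read the whole graph. Its undirected version has edge probabilities $\frac dn(1+\theta\sigma_e)(1+O(1/n))$, so it is within total variation $o(1)$ of the undirected model. In that model there is an estimator that misclassifies a fraction $p^*+o(1)$ of the vertices, up to a global sign \cite{mns16,yp}. Comparing its average over $\cS$ with its average over $V_n$ determines that sign whp.

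\textbf{Optimality of $p^*$.} We use the standard argument of \cite{mns15}. Reveal the whole graph and all labels at distance at least $\ell$ from $I$. Whp the ball of radius $\ell$ is a tree with no seeds or double edges, and its size is bounded in probability. The posterior of the remaining labels is proportional to $\prod_e(1+\theta\sigma_e)$ over the edges of the ball, times factors for absent edges and absent seeds. Since $\sigma(V_n)=o(n)$ whp and $s\to0$, the product of these factors is constant up to $1+o(1)$. So $\liminf\err_n(q)$ is at least the tree error at depth $\ell$. Let $\ell\to\infty$. \qed
\end{proof}

\section{Remarks and conclusions}

We have found the exponent at which seeds can be exchanged for exploration on the sparse dSBM. At this level of precision adaptivity brings no advantage over breadth-first search from both sides, and beating chance costs as much as reaching the Bayes error. Seeds from a single community are also as useful as seeds from both. This answers, for the query exponent and the limiting error with $n^\beta$ seeds, a question at the end of \cite{bdo}.

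We have not determined the factor $n^{o(1)}$ or the error at $q=\gamma$. It would also be interesting to treat unequal communities and kernels in which edge directions carry information. With more than two communities, the flip in Lemma~\ref{identity} would need a replacement. Proposition~\ref{perc} does not use the randomness of the link positions, so it may apply to other inference problems in which the observations are chosen adaptively.

\end{document}
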